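# A Short Variational Analysis of Sketching with Spherical Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained error analysis of the sketching strategy of Lin, Wang and Zhou for noisy data on spheres. The proof uses one sampling inequality, one orthogonal projection and the normal equation, and it needs no operator theory. We recover their $L^2$ estimate in full, inside and outside the native space, with the required number of centers reduced to its square root. In norms of positive Sobolev order, the rate stated in their main theorem is false whenever its hypotheses are not vacuous. We prove this, and we show that the same short argument gives the correct, minimax optimal rate.

## 1. Introduction

Measurements of the gravity field, of the microwave background and of many other quantities are indexed by points of a sphere. When these points can be chosen in advance, spherical designs are a natural choice, because averaging over a design integrates polynomials exactly.

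We consider data $D=\{(x_i,y_i)\}_{i=1}^n$ whose inputs form a spherical $t$-design and whose outputs are

$$
y_i=f^*(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}
$$

where the $\varepsilon_i$ are independent, $E\varepsilon_i=0$ and $|\varepsilon_i|\le M$. Regularized least squares with a spherical basis function (SBF) estimates $f^*$ by solving an $n\times n$ linear system. Lin, Wang and Zhou [8] reduce this cost by placing the centers on a second, smaller design. Their main theorem [8, Theorem 3.1] bounds the resulting error in a scale of Sobolev norms.

The analysis in [8] represents the estimator by integral operators and splits the error into five terms. These are estimated by operator monotonicity, the Cordes inequality and projection lemmas from Nyström regularization, such as those of [12]. The design property enters through bounds on operator differences imported from [5], which rest on quadrature estimates for products of functions. Lin [7] later refined this approach for spectral filter algorithms without sketching, and deduced sampling inequalities from it. Integral operators also underlie the Sobolev-norm theory for random inputs [6], including the recent treatment of random projections in [16].

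We instead prove a sampling inequality first and then work directly with the minimization problem. The ingredients have well-known predecessors. Comparing discrete and continuous penalized norms is classical for smoothing splines [15]. Lemma 4.1 is an $L^2$ case of an inequality of Dai [3, Theorem 2.1]. We prove it by multiplying by a reproducing kernel, a device from the univariate theory of quadrature sums (cf. [10]). The dyadic summation in Lemma 4.2 is the one used by Lu and Wang [9]. The noise is measured by the effective dimension, as in [2]. The projection step is the Aubin–Nitsche duality argument, known in kernel interpolation from [13], and the lower bound uses Assouad's method [14, Chapter 2].

The paper makes three contributions. First, it combines these ideas into a complete proof of the upper bound (Sections 4.1–4.3), whose only outside inputs are basic facts on spherical harmonics and McDiarmid's inequality. Second, this proof requires only the optimal order of the number of centers. Third, it determines which part of [8, Theorem 3.1] is true. The $L^2$ statement holds in full. The statement in stronger norms is false, and we replace it by the sharp one.

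Section 2 recalls the algorithm, Section 3 states the results, and Section 4 contains the proofs.

## 2. Sketching with Spherical Designs

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $d$, the exponents $\gamma,\alpha,\beta,\theta$ below, and the fixed constants in the hypotheses on $\hat\phi_k$, $\lambda$ and $s^*$. We write $a\sim b$ if $a\lesssim b\lesssim a$.

### 2.1. Spherical designs

Let $\sigma$ be the surface measure on $\mathbb S^d\subset\mathbb R^{d+1}$, normalized to have mass one, and let $\|\cdot\|_0$ be the norm of $L^2(\sigma)$. Fix a real orthonormal basis $\{Y_j\}$ of spherical harmonics. Write $k_j$ for the degree of $Y_j$, and $\hat f_j=\int fY_j\,d\sigma$. By the addition formula,

$$
\sum_{j:\,k_j=k}Y_j(x)^2=Z(d,k)\sim(k+1)^{d-1},\qquad x\in\mathbb S^d, \tag{2.1}
$$

where $Z(d,k)$ is the number of basis elements of degree $k$.

The space $\Pi_L$ of spherical polynomials of degree at most $L$ has dimension $d_L\sim(L+1)^d$ and reproducing kernel $K_L(x,z)=\sum_{k_j\le L}Y_j(x)Y_j(z)$. From (2.1) and the Cauchy–Schwarz inequality,

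$$
K_L(x,x)=\|K_L(x,\cdot)\|_0^2=d_L,\qquad p(x)^2\le d_L\|p\|_0^2\quad(p\in\Pi_L). \tag{2.2}
$$

For a finite set $\mathcal T\subset\mathbb S^d$, put

$$
\langle f,h\rangle_{\mathcal T}=\frac1{|\mathcal T|}\sum_{x\in\mathcal T}f(x)h(x),\qquad \|f\|_{\mathcal T}^2=\langle f,f\rangle_{\mathcal T}.
$$

The set is a *spherical $t$-design* if the average over $\mathcal T$ of every $p\in\Pi_t$ equals $\int p\,d\sigma$. In that case $\|p\|_{\mathcal T}=\|p\|_0$ on $\Pi_{\lfloor t/2\rfloor}$, so $|\mathcal T|\ge d_{\lfloor t/2\rfloor}$. This gives the familiar bound [4]

$$
t\le c_1|\mathcal T|^{1/d},\qquad c_1=c_1(d). \tag{2.3}
$$

Conversely, there is a $c_0=c_0(d)$ such that $t$-designs with $c_0t^d$ points exist for every $t\ge1$ [1]. These are called *$c_0$-tight* in [8]. Our upper bound does not require tightness.

### 2.2. Sketching with spherical designs

Throughout, $\phi$ is a positive definite SBF with

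$$
\phi(x\cdot z)=\sum_j\mu_jY_j(x)Y_j(z),\qquad \mu_j=\hat\phi_{k_j},\qquad \hat\phi_k\sim(k+1)^{-2\gamma},\qquad \gamma>d/2.
$$

For $\theta\ge0$, let $\mathcal N^\theta\subset L^2(\sigma)$ be the Hilbert space with inner product and norm

$$
\langle f,h\rangle_\theta=\sum_j\mu_j^{-\theta}\hat f_j\hat h_j,\qquad \|f\|_\theta^2=\langle f,f\rangle_\theta .
$$

If $\theta\gamma>d/2$, then (2.1) and the Cauchy–Schwarz inequality show that the expansion of each $f\in\mathcal N^\theta$ converges uniformly. The native space $\mathcal N^1$ has the reproducing property $f(z)=\langle f,\phi_z\rangle_1$, where $\phi_z(x)=\phi(x\cdot z)$.

Let $\mathcal T_t=\{x_i\}_{i=1}^n$ be the design of inputs, and let $\mathcal T_{s^*}$ be an $s^*$-design with $m$ points. The estimator of [8] is

$$
f_{D,s^*,\lambda}=\arg\min_{f\in\mathcal H}\Big\{\|f-y\|_{\mathcal T_t}^2+\lambda\|f\|_1^2\Big\},\qquad \mathcal H=\operatorname{span}\{\phi_z:z\in\mathcal T_{s^*}\}. \tag{2.4}
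$$

Here $\lambda>0$, and we regard $y$ and $\varepsilon$ as functions on $\mathcal T_t$. The minimizer is unique and depends linearly on $y$.

The spaces $\mathcal N_\phi,\mathcal N_\psi,\mathcal N_\varphi$ of [8] are our $\mathcal N^1,\mathcal N^\beta,\mathcal N^\alpha$. That paper does not normalize the surface measure, which changes the norms and $\lambda$ only by factors depending on $d$.

## 3. Theoretical Behaviors

The exponent $\alpha$ describes the regularity of the target, and $\beta$ describes the norm in which the error is measured. The main theorem of [8] concerns $c_0$-tight designs, $0\le\beta\le1$, $0\le\alpha-\beta\le1$ and $f^*\in\mathcal N^\alpha$. It asserts that there are constants $c,C$, independent of $n,t,s^*,\lambda,\delta$, such that

$$
\lambda\sim n^{-\frac{2\gamma}{2\gamma(\alpha-\beta)+d}},\qquad c\,n^{\frac{2}{2\gamma(\alpha-\beta)+d}}\le s^*\le t \tag{3.1}
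$$

imply, with probability at least $1-\delta$,

$$
\|f_{D,s^*,\lambda}-f^*\|_\beta\le C\,n^{-\frac{\gamma(\alpha-\beta)}{2\gamma(\alpha-\beta)+d}}\log\frac3\delta. \tag{3.2}
$$

If $2\gamma(\alpha-\beta)\le d$, this assertion holds vacuously: by (2.3), no $s^*$ satisfies (3.1) once $c>c_1$. Its content therefore lies in the range

$$
0\le\beta\le1,\qquad \frac d{2\gamma}<\alpha-\beta\le1. \tag{3.3}
$$

Our upper bound covers a larger range and every regularization parameter.

**Theorem 3.1.** *Let $d/(2\gamma)<\alpha\le2$, $0\le\beta\le\min\{1,\alpha\}$, $\kappa>0$ and $0<\delta<1$. Let $D$ satisfy (1.1) with $f^*\in\mathcal N^\alpha$ and $M\ge0$. If $\lambda>0$ and*

$$
\kappa\lambda^{-\frac1{2\gamma}}\le s^*\le t, \tag{3.4}
$$

*then, with probability at least $1-\delta$,*

$$
\|f_{D,s^*,\lambda}-f^*\|_\beta\lesssim\lambda^{-\frac\beta2}\left(\lambda^{\frac\alpha2}\|f^*\|_\alpha+M\lambda^{-\frac d{4\gamma}}\sqrt{\frac{\log(3/\delta)}n}\right). \tag{3.5}
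$$

*In particular, for any fixed $c>0$, the choice*

$$
\lambda\sim n^{-\frac{2\gamma}{2\gamma\alpha+d}},\qquad c\,n^{\frac1{2\gamma\alpha+d}}\le s^*\le t \tag{3.6}
$$

*gives, with probability at least $1-\delta$,*

$$
\|f_{D,s^*,\lambda}-f^*\|_\beta\lesssim\big(\|f^*\|_\alpha+M\big)\,n^{-\frac{\gamma(\alpha-\beta)}{2\gamma\alpha+d}}\sqrt{\log\frac3\delta}. \tag{3.7}
$$

For $\beta=0$, condition (3.1) implies (3.6), and (3.7) implies (3.2). Thus Theorem 3.1 contains the whole $L^2$ statement of [8], including the out-of-native-space case $\alpha<1$.

With tight designs, (3.6) requires $m\sim n^{d/(2\gamma\alpha+d)}$ centers. For $\beta=0$, condition (3.1) requires the square of this number. When $\alpha>\beta$, the order cannot be lowered further. Indeed, let $L$ be the least integer with $d_L>m$. Some $p\in\Pi_L$ with $\|p\|_\alpha=1$ is orthogonal to $\mathcal H$ in $\mathcal N^\beta$, and its distance from $\mathcal H$ is $\|p\|_\beta\gtrsim m^{-\gamma(\alpha-\beta)/d}$.

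For $0<\beta<\alpha$, the rate in (3.7) is slower than that in (3.2). It agrees with the rate found without sketching in [5] for $\alpha=1$, and with the rate for random inputs in [6]. The next theorem shows that no estimator does better.

**Theorem 3.2.** *Let $0\le\beta\le\alpha$ and $M>0$. There are a zero-mean distribution $\rho^*$ on $[-M,M]$ and a constant $c_2>0$ with the following property. For any $n$ input points, i.i.d. noise with law $\rho^*$, and any measurable estimator $f_D\in\mathcal N^\beta$, there is a polynomial target $f^*$ with $\|f^*\|_\alpha\lesssim M$ such that*

$$
\mathbf P\Big[\|f_D-f^*\|_\beta\ge c_2M\,n^{-\frac{\gamma(\alpha-\beta)}{2\gamma\alpha+d}}\Big]\ge\frac14.
$$

This implies the lower bound [8, Theorem 3.2]. Together with Theorem 3.1, it also shows that (3.2) fails for $\beta>0$, even when $C$ may depend on the target.

**Corollary 3.3.** *Assume (3.3) with $\beta>0$. Let $f^*=0$, let the noise have law $\rho^*$, and let (3.1) hold with any fixed $c>0$. Then, for every $C>0$ and all sufficiently large $n$,*

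$$
\mathbf P\Big[\|f_{D,s^*,\lambda}-f^*\|_\beta>C\,n^{-\frac{\gamma(\alpha-\beta)}{2\gamma(\alpha-\beta)+d}}\Big]\ge\frac14.
$$

*Tight designs satisfying (3.1) exist for arbitrarily large $n$. Hence the implication from (3.1) to (3.2) is false for $\delta=1/8$.*

For example, if $d=\gamma=\alpha=2$ and $\beta=1$, the optimal rate is $n^{-1/5}$, whereas (3.2) asserts $n^{-1/3}$.

The discrepancy can be traced to [8, Section 5.2]. There the adjoint of the inclusion $\mathcal N^1\to\mathcal N^\beta$ is identified with the integral operator having multipliers $\hat\phi_k$. Its multipliers are in fact $\hat\phi_k^{1-\beta}$, as recorded in [7, Section 2.1], so the identification is valid only for $\beta=0$.

## 4. Proofs

We first compare discrete and continuous norms and bound the noise. Theorem 3.1 then follows from the normal equation. Sections 4.4 and 4.5 are needed only for the negative results.

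### 4.1. A sampling inequality for spherical designs

**Lemma 4.1.** *Let $\mathcal T$ be an $s$-design and $L=\lfloor s/2\rfloor$. For every $N\ge0$ and $p\in\Pi_N$,*

$$
\|p\|_{\mathcal T}^2\le\frac{d_{N+L}}{d_L}\,\|p\|_0^2.
$$

*Proof.* Fix $x$, and apply the inequality in (2.2) at the point $x$ to the polynomial $p\,K_L(x,\cdot)\in\Pi_{N+L}$. This gives

$$
d_L^2\,p(x)^2\le d_{N+L}\int p(z)^2K_L(x,z)^2\,d\sigma(z).
$$

Now average over $x\in\mathcal T$. For each $z$, the polynomial $K_L(\cdot,z)^2$ has degree at most $s$, so its average equals its integral, which is $d_L$. ∎

**Lemma 4.2.** *Let $\mathcal T$ be an $s$-design with $s\ge1$, and let $\theta\gamma>d/2$. For every $f\in\mathcal N^\theta$,*

$$
\big|\,\|f\|_{\mathcal T}-\|f\|_0\,\big|\lesssim s^{-\theta\gamma}\|f\|_\theta.
$$

*Proof.* Put $R=\lfloor s/2\rfloor+1$ and write $f=\sum_{\nu\ge0}f_\nu$. Here $f_0$ collects the harmonics of degree less than $R$, and $f_\nu$, for $\nu\ge1$, those of degree in $[2^{\nu-1}R,2^\nu R)$. The series converges uniformly, and $\|f_0\|_{\mathcal T}=\|f_0\|_0$.

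For $\nu\ge1$, Lemma 4.1 gives $\|f_\nu\|_{\mathcal T}\lesssim2^{\nu d/2}\|f_\nu\|_0$, and the definition of $\|\cdot\|_\theta$ gives $\|f_\nu\|_0\lesssim(2^\nu s)^{-\theta\gamma}\|f\|_\theta$. Therefore

$$
\big|\,\|f\|_{\mathcal T}-\|f\|_0\,\big|\le\sum_{\nu\ge1}\big(\|f_\nu\|_{\mathcal T}+\|f_\nu\|_0\big)\lesssim s^{-\theta\gamma}\|f\|_\theta\sum_{\nu\ge1}2^{\nu(d/2-\theta\gamma)},
$$

and the last series converges. ∎

### 4.2. Estimate of the noise

On $\mathcal N^1$ we use the norm defined by

$$
\|h\|_*^2=\|h\|_0^2+\lambda\|h\|_1^2=\sum_j(1+\lambda/\mu_j)\,\hat h_j^2.
$$

Since $r^\beta\le1+r$ for $r>0$ and $0\le\beta\le1$,

$$
\|h\|_\beta\le\lambda^{-\beta/2}\|h\|_*. \tag{4.1}
$$

We also recall McDiarmid's inequality [11]. If $W$ is a function of $n$ independent random variables, and changing any one of them changes $W$ by at most $b$, then $W\le EW+b\sqrt{(n/2)\log(1/\delta)}$ with probability at least $1-\delta$.

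**Lemma 4.3.** *There is a random variable $W\ge 0$ such that $|\langle\varepsilon,h\rangle_{\mathcal T_t}|\le W\|h\|_*$ for all $h\in\mathcal N^1$ and, with probability at least $1-\delta$,*

$$
W\lesssim M\lambda^{-\frac d{4\gamma}}\sqrt{\frac{\log(3/\delta)}n}.
$$

*Proof.* Put

$$
a_i=\big((1+\lambda/\mu_j)^{-1/2}Y_j(x_i)\big)_j,\qquad W=\Big\|\frac1n\sum_{i=1}^n\varepsilon_ia_i\Big\|_{\ell^2}.
$$

By (2.1), all the sequences $a_i$ have the same squared $\ell^2$ norm

$$
A=\sum_{k\ge0}\frac{Z(d,k)}{1+\lambda/\hat\phi_k}\lesssim\sum_{k\ge1}k^{d-1}\min\{1,\lambda^{-1}k^{-2\gamma}\}\lesssim\lambda^{-\frac d{2\gamma}},
$$

where the last sum is split at $k=\lambda^{-1/(2\gamma)}$.

The first assertion follows by expanding $h$ and applying the Cauchy–Schwarz inequality. The $\varepsilon_i$ are independent and centered, so $(EW)^2\le E[W^2]\le M^2A/n$. Changing one $\varepsilon_i$ changes $W$ by at most $2M\sqrt A/n$. Hence, with probability at least $1-\delta$,

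$$
W\le M\sqrt{A/n}\,\Big(1+\sqrt{2\log(1/\delta)}\Big).\qquad ∎
$$

### 4.3. Proof of Theorem 3.1

Let $\mathcal T$ be either $\mathcal T_t$ or $\mathcal T_{s^*}$. Lemma 4.2 and (3.4) give

$$
\big|\,\|f\|_{\mathcal T}-\|f\|_0\,\big|\lesssim\lambda^{\theta/2}\|f\|_\theta,\qquad f\in\mathcal N^\theta,\quad\theta\in\{1,\alpha\}. \tag{4.2}
$$

The case $\theta=1$ shows that

$$
\|h\|_{\mathcal T}^2+\lambda\|h\|_1^2\sim\|h\|_*^2,\qquad h\in\mathcal N^1. \tag{4.3}
$$

*Step 1: truncation.* Define a polynomial $g$ and a number $B\ge0$ by

$$
g=\sum_{\mu_j\ge\lambda}\hat f^*_jY_j,\qquad B^2=\lambda^\alpha\|f^*\|_\alpha^2=\sum_j(\lambda/\mu_j)^\alpha(\hat f^*_j)^2.
$$

The omitted indices have $\lambda/\mu_j>1$, so

$$
\lambda^{\theta/2}\|f^*-g\|_\theta\le B,\qquad0\le\theta\le\alpha. \tag{4.4}
$$

Using $\theta=0$ and $\theta=\alpha$ here, we obtain from (4.2) that $\|f^*-g\|_{\mathcal T_t}\lesssim B$.

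The retained indices have $\lambda/\mu_j\le(\lambda/\mu_j)^{\alpha/2}$, because $\alpha\le2$. By the Cauchy–Schwarz inequality,

$$
\lambda|\langle g,h\rangle_1|\le B\|h\|_0\le B\|h\|_*,\qquad h\in\mathcal N^1. \tag{4.5}
$$

*Step 2: projection.* Let $v$ be the orthogonal projection of $g$ onto $\mathcal H$ in $\mathcal N^1$, and put $e=g-v$. Then $e(z)=\langle e,\phi_z\rangle_1=0$ for every $z\in\mathcal T_{s^*}$. By (4.3) for $\mathcal T_{s^*}$ and by (4.5),

$$
\|e\|_*^2\lesssim\lambda\|e\|_1^2=\lambda\langle g,e\rangle_1\le B\|e\|_*.
$$

Thus $\|e\|_*\lesssim B$. Step 1 and (4.3) for $\mathcal T_t$ now give

$$
\|f^*-v\|_{\mathcal T_t}\le\|f^*-g\|_{\mathcal T_t}+\|e\|_{\mathcal T_t}\lesssim B. \tag{4.6}
$$

*Step 3: the normal equation.* Put $h=f_{D,s^*,\lambda}-v\in\mathcal H$. At the minimizer, the objective in (2.4) has zero derivative in the direction $h$:

$$
\langle v+h-f^*-\varepsilon,h\rangle_{\mathcal T_t}+\lambda\langle v+h,h\rangle_1=0.
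$$

Since $\langle v,h\rangle_1=\langle g,h\rangle_1$, this reads

$$
\|h\|_{\mathcal T_t}^2+\lambda\|h\|_1^2=\langle f^*-v,h\rangle_{\mathcal T_t}-\lambda\langle g,h\rangle_1+\langle\varepsilon,h\rangle_{\mathcal T_t}.
$$

By (4.3), the left side is comparable to $\|h\|_*^2$, and $\|h\|_{\mathcal T_t}\lesssim\|h\|_*$. By (4.6), (4.5) and Lemma 4.3, the right side is $\lesssim(B+W)\|h\|_*$. Hence $\|h\|_*\lesssim B+W$.

Finally, $f_{D,s^*,\lambda}-f^*=h-e-(f^*-g)$. By (4.1), and by (4.4) with $\theta=\beta$,

$$
\|f_{D,s^*,\lambda}-f^*\|_\beta\le\lambda^{-\beta/2}\big(\|h\|_*+\|e\|_*+B\big)\lesssim\lambda^{-\beta/2}(B+W).
$$

Lemma 4.3 yields (3.5). Under (3.6), condition (3.4) holds with a fixed $\kappa>0$, and $\lambda^{-d/(4\gamma)}n^{-1/2}\sim\lambda^{\alpha/2}$. This gives (3.7). ∎

### 4.4. Proof of Theorem 3.2

Let $X$ be the set of inputs. Put $q(u)=M^{-1/2}\cos(\pi u/(2M))$ for $|u|\le M$ and $q(u)=0$ otherwise, and let $\rho^*$ have density $q^2$. The function $q$ is Lipschitz with $\|q'\|_{L^2(\mathbb R)}=\pi/(2M)$, so

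$$
\|q(\cdot-a)-q(\cdot-b)\|_{L^2(\mathbb R)}\le\frac{\pi|a-b|}{2M}.
$$

For a target $f$, the law $\mathbf P_f$ of the outputs has density $Q_f^2$, where $Q_f(y)=\prod_iq(y_i-f(x_i))$. Given two targets $f$ and $\tilde f$, let $b_i\in[0,1]$ be the $L^2(\mathbb R)$ inner product of the $i$th factors of $Q_f$ and $Q_{\tilde f}$. By the Cauchy–Schwarz inequality, the total variation distance satisfies

$$
\mathrm{TV}(\mathbf P_f,\mathbf P_{\tilde f})^2\le\|Q_f-Q_{\tilde f}\|_{L^2(\mathbb R^n)}^2=2\Big(1-\prod_ib_i\Big)\le\sum_i2(1-b_i)\le\frac{\pi^2n}{4M^2}\|f-\tilde f\|_X^2. \tag{4.7}
$$

Set

$$
N=\big\lceil n^{1/(2\gamma\alpha+d)}\big\rceil,\qquad I=\{j:N\le k_j<2N\},\qquad\tau=\frac M{4\pi\sqrt n}.
$$

Then $|I|\sim N^d$, and $\mu_j\sim N^{-2\gamma}$ for $j\in I$. For $\omega\in\{-1,1\}^I$, the polynomial $f_\omega=\tau\sum_{j\in I}\omega_jY_j$ satisfies $\|f_\omega\|_\alpha^2\lesssim\tau^2N^{d+2\gamma\alpha}\lesssim M^2$.

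Estimate $\omega_j$ by the sign of the $j$th Fourier coefficient of $f_D$, taking the sign of zero to be $1$. Let $F$ be the fraction of indices in $I$ at which this estimate is wrong.

If $\omega$ and $\omega'$ differ only at $j$, then (4.7) gives $\mathrm{TV}(\mathbf P_{f_\omega},\mathbf P_{f_{\omega'}})\le\|Y_j\|_X/4$. The probabilities of an error at $j$ under these two laws therefore sum to at least $1-\|Y_j\|_X/4$. By (2.1), the mean of $\|Y_j\|_X^2$ over $j\in I$ is one, so the mean of $\|Y_j\|_X$ is at most one. Averaging over $j$ and $\omega$, we find an $\omega$ for which $E_{f_\omega}F\ge3/8$.

Since $F\le1$, it follows that $\mathbf P_{f_\omega}[F\ge1/8]\ge1/4$. Each wrong sign causes a coefficient error of at least $\tau$. On the event $F\ge1/8$ we thus have

$$
\|f_D-f_\omega\|_\beta^2\gtrsim\tau^2N^{d+2\gamma\beta}\sim M^2n^{-\frac{2\gamma(\alpha-\beta)}{2\gamma\alpha+d}}.\qquad ∎
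$$

### 4.5. Proof of Corollary 3.3

Put

$$
r_n=n^{-\frac{\gamma(\alpha-\beta)}{2\gamma(\alpha-\beta)+d}},\qquad R_n=n^{-\frac{\gamma(\alpha-\beta)}{2\gamma\alpha+d}}.
$$

Since $0<\beta<\alpha$, we have $r_n/R_n\to0$. Let $S$ be the linear map $y\mapsto f_{D,s^*,\lambda}$. Theorem 3.2 provides an $f$ with $\|f\|_\alpha\lesssim M$ such that

$$
\|Sf+S\varepsilon-f\|_\beta\ge c_2MR_n
$$

with probability at least $1/4$.

Condition (3.1) implies (3.4) with a fixed $\kappa>0$. The noise-free case of (3.5) therefore gives

$$
\|Sf-f\|_\beta\lesssim\lambda^{(\alpha-\beta)/2}\|f\|_\alpha\lesssim Mr_n.
$$

Hence, for all large $n$, we have $\|S\varepsilon\|_\beta\ge c_2MR_n/2>Cr_n$ with probability at least $1/4$. This proves the stated inequality, because $S\varepsilon$ is the estimator when $f^*=0$.

It remains to exhibit admissible designs. Take $s^*=t$, and let $\mathcal T_{s^*}=\mathcal T_t$ be $c_0$-tight, so that $n=c_0t^d$. By (3.3), $2/(2\gamma(\alpha-\beta)+d)<1/d$. Thus the condition on $s^*$ in (3.1) holds for all large $t$, whatever the value of $c$. ∎
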